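# The Exact Regret Exponent of Level-0 and Level-1 Reasoning in Matérn Games against Opponents Who May Know the Payoff

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the level-0 and level-1 regret guarantees of *recursive reasoning-based Bayesian optimization* (R2-B2) can be improved when they must hold against every opponent, including one who knows the payoff function. An agent and its opponent act in cubes of dimensions $d_1$ and $d_2$. The agent's payoff function is drawn from a Matérn Gaussian process of smoothness $\nu>0$ and is observed with Gaussian noise. We prove that the optimal expected external regret is $T^{\rho+o(1)}$, where

$$\rho=\frac{\nu+D}{2\nu+D},\qquad D=\min\Big\{d_1,\ d_2\,\frac{2\nu+d_1}{2\nu+d_2}\Big\}.$$

This exponent lies strictly between $1/2$ and the exponent given by the information-gain analysis of R2-B2. A level-0 strategy that sees only its own payoffs attains it. No level-1 strategy improves it, even if the informed opponent announces one mixed strategy, keeps it for all $T$ iterations, and stays arbitrarily close to random search.

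## 1. Introduction

Many machine learning tasks require an agent to optimize an expensive black-box function whose value also depends on another agent. For example, an *attacker* $\mathcal A$ perturbs the input of a classifier, and a *defender* $\mathcal D$ applies a random transformation before classifying it. The attacker has only query access. The defender owns the classifier and can tune its randomization to it.

Dai et al. (2020) model such an interaction as a repeated game with payoffs drawn from a *Gaussian process* (GP). Their R2-B2 algorithm distinguishes levels of reasoning. At level 0, $\mathcal A$ does not know how $\mathcal D$ will act. At level 1, it knows $\mathcal D$'s current mixed strategy. At higher levels, it computes $\mathcal D$'s next action. Their four theorems all contain a term of order $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain.

In single-agent *Bayesian optimization* (BO), this term is now known to be loose. For Matérn priors with $\nu>2$, the expected regret is $\tilde O(\sqrt T)$ (Zheng, 2026; see also Iwazaki, 2025), because a typical sample path has few near-optimal regions. Does this improvement survive the presence of an opponent, and does level-1 reasoning help to obtain it?

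This paper answers both questions for all Matérn priors and all dimensions, against opponents who may know the payoff function. We give a level-0 strategy with regret $T^{\rho+o(1)}$, which is polynomially below the R2-B2 guarantees (Section 3.1). We then prove a matching lower bound for every level-1 strategy (Section 3.2). So, $\sqrt T$ regret is unattainable, and neither monitoring the opponent nor knowing its mixed strategy changes the optimal exponent.

The main obstacle is that the lower bound cannot choose a hard payoff function, since the function comes from the prior. We show that, with constant probability, $\mathcal D$ can build a hard function from the sampled one by slightly reweighting its own actions.

## 2. Background and Problem Formulation

The action spaces of $\mathcal A$ and $\mathcal D$ are $\mathcal X=[0,1]^{d_1}$ and $\mathcal Y=[0,1]^{d_2}$, with $d_1,d_2\ge1$ and $d=d_1+d_2$. The payoff function $f$ of $\mathcal A$ is a centered Matérn GP on $\mathcal X\times\mathcal Y$ with known parameters $\nu,\kappa>0$. Its spectral density is proportional to $\langle\omega\rangle^{-2\alpha}$. Here and below,

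$$\langle\omega\rangle=(\kappa^2+|\omega|^2)^{1/2},\qquad \alpha=\nu+d/2,\qquad \mu=\nu+d_2/2 .$$

A measure or a density in place of an argument denotes integration. For example, $f(x,P)=\int f(x,y)\,P(dy)$.

In iteration $t=1,\dots,T$, $\mathcal D$ chooses a mixed strategy $P_t$. It may depend on $f$, on the history, and on private randomness. The agents then simultaneously select $x_t$ and $y_t\sim P_t$. Agent $\mathcal A$ observes $f(x_t,y_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent centered Gaussians of fixed positive variance. Its *external regret* is

$$R_T=\max_{x\in\mathcal X}\sum_{t=1}^T\big[f(x,y_t)-f(x_t,y_t)\big].$$

A **level-0 strategy** uses only $\mathcal A$'s own past actions and payoffs. A **level-1 strategy** may also use $P_1,\dots,P_t$ and $y_1,\dots,y_{t-1}$. The latter class includes level-1 R2-B2 and R2-B2-Lite. It also includes GP-MW (Sessa et al., 2019), which uses the past actions of $\mathcal D$. Strategies may be randomized and may know $T$. Probabilities and expectations include the draw of $f$.

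The GP is defined on the joint action space, so the relevant information-gain bound is $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021). The term $\sqrt{T\gamma_T}$ then has exponent $(\nu+d)/(2\nu+d)$.

## 3. The Optimal Regret Exponent

Define

$$D=\min\Big\{d_1,\ d_2\frac{2\nu+d_1}{2\nu+d_2}\Big\}=d_1-\frac{\nu}{\mu}(d_1-d_2)_+,\qquad \rho=\frac{\nu+D}{2\nu+D}. \tag{1}$$

### 3.1 Level-$k=0$ Strategy

Our strategy rests on a property that holds simultaneously for all mixed strategies $P$. The actions within $h^\nu$ of the maximum of $f(\cdot,P)$ meet at most about $h^{-D}$ cubes of side $h$ (Lemma 2). An adaptive opponent can move these cubes over time. So, $\mathcal A$ keeps a fine resolution only where actions have performed well recently.

Fix a small $\theta>0$. Let $\mathbb X\subset\mathcal X$ be a grid of mesh about $T^{-4/\min(\nu,1)}$. Let $n$ be the least integer with $2^{-n}\le T^{-1/(2\nu+D)}$.

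An *expert* is a pair $e=(x,i)\in\mathbb X\times\{0,\dots,n\}$, and $i$ is its *depth*. Experts of depth $i$ whose actions lie in the same dyadic cube of side $2^{-i}$ form a *group*. The vector $v_e\in\mathbb R^Q$ lists the monomials in $x$ of degree at most $\nu$. Set

$$\Lambda=T^\theta,\quad M=\Lambda^{3+3d_1/\nu}T^{2\rho-1},\quad \lambda=\sqrt{MT},\quad \eta=1/\lambda,\quad \gamma=2\eta QM,$$

$$U=\lambda\log^2T,\qquad \Delta_i=2^{-i\nu},\qquad \ell_i=\lceil\lambda/\Delta_i\rceil .$$

**Algorithm 1.** Give every expert weight 1. In iteration $t$:

1. All experts of depth 0 are *awake*. Expert $(x,i+1)$ is awake if $e=(x,i)$ was awake in each of the last $\ell_i$ iterations and
$$\sum_{t'=t-\ell_i}^{t-1}\big(\hat g_{t'}(e)-b_{t'}(e)-z_{t'}\big)\ge-3(n+2)U. \tag{2}$$
If more than $M$ groups contain awake experts, abort and play arbitrarily from then on.

2. Let $q_t$ be the normalized weights of the awake experts. Let $\pi_t$ be the uniform mixture, over groups with awake experts, of G-optimal designs on those experts (Appendix A). Draw $e_t\sim p_t=(1-\gamma)q_t+\gamma\pi_t$ and play its action. Let $z_t$ be the observed payoff divided by $2\Lambda$.

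3. For each awake $e=(x,i)$ in a group $G$, put $\Sigma=\sum_{e'\in G}p_t(e')v_{e'}v_{e'}^\top$. With $\Sigma^+$ its pseudoinverse, compute
$$L_t(e)=v_e^\top\Sigma^+v_e,\qquad \hat g_t(e)=\mathbf 1\{e_t\in G\}\,z_t\,v_e^\top\Sigma^+v_{e_t},$$
$$b_t(e)=\eta L_t(e)+2\Delta_i\sqrt{p_t(G)L_t(e)},\qquad \tilde g_t(e)=\hat g_t(e)+2b_t(e)-12\sqrt Q\,\Delta_i .$$

4. Multiply each awake weight by $\exp(\eta\tilde g_t(e))/Z_t$, where $Z_t=\sum_e q_t(e)\exp(\eta\tilde g_t(e))$. Then add 1 to every weight.

Our first result is proved in Appendix B.

**Theorem 1.** *Let $\zeta>0$, and suppose that $\mathcal A$ uses Algorithm 1 with a sufficiently small $\theta$. For all sufficiently large $T$ and every opponent, $R_T\le T^{\rho+\zeta}$ with probability at least $1-1/T$, and $\mathbb E[R_T]\le T^{\rho+\zeta}$.*

Since $D\le d_1<d$, this improves on the information-gain exponent for every $\nu,d_1,d_2$.

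### 3.2 Level-$k=1$ Strategy

Our main result, proved in Appendix C, shows that the extra information at level 1 cannot reduce this exponent.

**Theorem 2.** *Let $\zeta>0$ and $\tau\in(0,1)$. There is $c>0$ such that, for all sufficiently large $T$, some opponent has the following properties.*

*(a) Before play, it selects a density $p$ on $\mathcal Y$ using $f$, $T$ and private randomness. This density satisfies $\|p-1\|_\infty\le\tau$, and the opponent plays $P_t=p$ in every iteration.*

*(b) Against this opponent, every level-1 strategy satisfies*
$$\mathbb P\big(R_T\ge T^{\rho-\zeta}\big)\ge c\qquad\text{and}\qquad \mathbb E[R_T]\ge T^{\rho-\zeta}.$$

The constant $c$ may be small, but it does not depend on $T$. Every level-0 strategy is also a level-1 strategy, so the two theorems give the following.

**Corollary 1.** *At both level 0 and level 1, $\ \inf_{\mathcal A}\sup_{\mathcal D}\mathbb E[R_T]=T^{\rho+o(1)}$, where $\mathcal D$ ranges over all opponents of Section 2.*

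Informally, (1) arises as follows. Averaging over a spread-out mixed strategy raises the smoothness of the payoff from $\nu$ to $\mu$. Fluctuations below the scale $H=h^{\nu/\mu}$ are therefore already smaller than $h^\nu$. At scale $H$, the opponent has $H^{-d_2}$ degrees of freedom, which suffice to level the payoff on about $H^{-\min(d_1,d_2)}$ cubes. The resulting plateau contains

$$H^{-\min(d_1,d_2)}(H/h)^{d_1}=h^{-D}$$

cubes of side $h$. By correlating its density with the fine structure of $f$ on one of them, $\mathcal D$ raises that cube by order $h^\nu$. The density does not reveal which cube was raised, and finding it takes about $h^{-D-2\nu}$ iterations.

### 3.3 Level-$k\ge2$ Strategy

Theorem 1 also holds against opponents who reason recursively. For Matérn priors, its bound is therefore polynomially smaller than the level-$k$ guarantee in Theorem 3 of Dai et al. (2020), evaluated as in Section 2. This compares guarantees and does not determine the actual regret of R2-B2. Theorem 2 does not cover an agent who knows $y_t$ before acting.

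## 4. Examples and Discussion

The table lists regret exponents for $\nu=5/2$. The middle exponent, $(\nu+d_1)/(2\nu+d_1)$, is the worst-case exponent for $\nu$-smooth functions on $\mathcal X$.

| $(d_1,d_2)$ | Information gain | Worst-case smooth | Optimal $\rho$ |
|---|---|---|---|
| (1, 1) | 0.643 | 0.583 | 0.583 |
| (1, 8) | 0.821 | 0.583 | 0.583 |
| (8, 1) | 0.821 | 0.808 | 0.651 |
| (8, 2) | 0.833 | 0.808 | 0.713 |
| (8, 8) | 0.881 | 0.808 | 0.808 |

Without an opponent, the exponent is $1/2$ in every row. A single opponent dimension already raises it. Once $d_2\ge d_1$, the prior gives no advantage in the exponent over a worst-case smooth function, and further opponent dimensions have no effect.

The opponent in Theorem 2 uses its knowledge of $f$. The theorem thus limits guarantees that hold for every level-0 opponent. It leaves open whether a smaller exponent is possible against opponents who learn about $f$ only through play.

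## 5. Related Work

Sessa et al. (2019) introduced GP-MW for payoffs in a *reproducing kernel Hilbert space* (RKHS). Dai et al. (2020) adopted a GP prior and added levels of reasoning. Level-1 information also appears in bandits with context distributions (Kirschner & Krause, 2019). Under a GP prior without an opponent, Scarlett (2018), Iwazaki (2025) and Zheng (2026) obtain nearly $\sqrt T$ regret under successively weaker conditions.

The exponent $(\nu+d_1)/(2\nu+d_1)$ is familiar from worst-case Hölder and RKHS bandits (Kleinberg, 2004; Scarlett et al., 2017; Liu et al., 2021), including adversarial kernel bandits (Iwazaki, 2026; Zhang et al., 2026). The lower bounds in that literature choose the reward function, so they do not apply under a GP prior. Our last step uses their hidden-bump argument. For $d_2\ge d_1$, our contribution is chiefly the lower bound. For $d_2<d_1$, the exponent itself appears to be new.

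Podimata & Slivkins (2021) developed adaptive discretization for adversarial Lipschitz bandits. Their bound counts actions that are near-optimal on some initial segment of play, whereas Algorithm 1 needs a count for only one window at a time. Its components are optimistic exponential weights (Auer et al., 2002), sleeping experts (Freund et al., 1997), weight sharing (Herbster & Warmuth, 1998), and local polynomial models (Liu et al., 2021).

Our covering argument combines Maurey's sampling method with local polynomials, as in Siegel & Xu (2024). Our bound on near-ties is in the spirit of the winner-gap estimates of Beier & Vöcking (2006). The lower bound uses the finite-range decomposition of Bauerschmidt (2013). Its plateau is a continuous analogue of the large equilibrium supports of random matrix games (Jonasson, 2004).

## 6. Conclusion and Future Work

For Matérn games against opponents who may know the payoff, levels 0 and 1 share the optimal regret exponent (1). It remains to identify the $T^{o(1)}$ factor and to treat opponents who begin with no information about $f$.

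## Appendix A. More Background

Constants $c,C>0$ may change from line to line and do not depend on $T$. In exponents, the constant in $O(\theta)$ depends only on $\nu,d_1,d_2$. Auxiliary notation is local to each proof.

We use four standard Gaussian facts; see Giné & Nickl (2016, Chapter 2) for the general theory.

**(G1)** Let $Z_u$ be centered jointly Gaussian variables with variances at most $v^2$, and let $m_u$ be constants. If $\sup_u(m_u+Z_u)$ is separable and almost surely finite, it deviates from its mean by more than $t$ in a given direction with probability at most $\exp(-t^2/2v^2)$.

**(G2)** Fix $B,\beta,\theta>0$. Suppose that a continuous centered GP on a unit cube has standard deviation at most $v$. Suppose also that its increments over distance $\delta$ have standard deviation at most $vr^{-B}\delta^\beta$. For small $r$, its supremum norm is at most $vr^{-\theta}$ with probability at least $1-r$. This follows from Dudley's entropy bound and (G1).

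**(G3)** For non-integer $\beta<\nu$, the Hölder norm $\|f\|_{C^\beta}$ is almost surely finite and has Gaussian tails.

**(G4)** A centered Gaussian measure on a separable Banach space gives positive mass to every ball around zero.

By Kiefer & Wolfowitz (1960), every finite set of vectors in $\mathbb R^Q$ has a *G-optimal design*. This is a distribution on the set whose second-moment matrix $\Sigma_0$ has their span as its range and satisfies $v^\top\Sigma_0^+v\le Q$ for every member $v$.

The following lemma extracts independent bumps from a GP. It applies to $f$ for every $h\le1$.

**Lemma 1.** *Let $F$ be a centered stationary GP on $\mathbb R^d$ with spectral density at least $c(h^{-2}+|\omega|^2)^{-\alpha}$. Let $b_1,\dots,b_N$ be smooth functions with disjoint compact supports of volume at most $V$. Suppose that their derivatives of each order $k\le\lceil\alpha\rceil$ are bounded by $Ch^{\alpha-k}V^{-1/2}$. Then $F$ has the law of $F'+c_0\sum_i\xi_ib_i$, where the $\xi_i$ are independent standard Gaussians and $F'$ is an independent GP. The constant $c_0>0$ depends only on $c,C,\alpha,d$.*

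*Proof.* For $b=\sum_ia_ib_i$, the squared RKHS norm is at most

$$C'h^{-2\alpha}\int|\hat b|^2(1+h^2|\omega|^2)^{\lceil\alpha\rceil}d\omega\ \le\ C''\sum_{k\le\lceil\alpha\rceil}h^{2k-2\alpha}\|\nabla^kb\|_2^2\ \le\ c_0^{-2}\sum_ia_i^2 .$$

Hence every finitely supported signed measure $W$ satisfies $c_0^2\sum_iW(b_i)^2\le\operatorname{Var}W(F)$. So, the kernel of $F$ minus $c_0^2\sum_ib_i\otimes b_i$ is positive semidefinite. Take it as the kernel of $F'$. ∎

## Appendix B. Proof of Theorem 1

Choose a non-integer $\beta\in(\nu-\nu\theta/2,\nu)$. By (G3), $\|f\|_{C^\beta}\le\log T$ with probability $1-O(T^{-2})$. Call such an $f$ *regular*. For large $T$, regularity implies the following.

- We have $|f|\le\Lambda$.
- On a cube of side $r\ge T^{-1/\nu}$, Taylor expansion of degree $\lfloor\beta\rfloor$ in $x$ alone, or in $y$ alone, has error at most $\Lambda r^\nu$.
- Rounding $x$ to $\mathbb X$, or $y$ to a grid $\mathbb Y$ of the same mesh, changes $f$ by at most $1/T$.

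### B.1 Near-Optimal Actions under All Mixed Strategies

**Lemma 2.** *With probability $1-O(T^{-2})$, the following holds for every mixed strategy $P$ and every dyadic $h\in[T^{-1/(2\nu)},1]$. The set*
$$\big\{x\in\mathbb X:\ f(x,P)\ge\max\nolimits_{\mathbb X}f(\cdot,P)-\Lambda^2h^\nu\big\}$$
*meets at most $\Lambda^{2+3d_1/\nu}h^{-D}$ dyadic cubes of side $h$.*

*Proof.* Fix $h$ and put $\epsilon=\Lambda^2h^\nu$. If $d_2\ge d_1$ or $\Lambda\epsilon>1$, the bound exceeds the total number of cubes. Otherwise, let $r$ be the largest dyadic scale with $r^\mu\le h^\nu$, and let $H$ be the smallest with $H^\mu\ge\Lambda\epsilon$. Then $h\le r\le H\le1$. Put $m=\lceil\Lambda r^{-d_2}\rceil$.

*Step 1: covering.* We show that, for regular $f$, the family $\{f(\cdot,P)\}_P$ has an $\epsilon$-net of size at most $e^m$ in $\ell_\infty(\mathbb X)$.

Round $P$ to $\mathbb Y$, at cost at most $\epsilon/3$. Write $f=\Pi+E$, where $\Pi$ is the piecewise Taylor polynomial in $y$ on cubes of side $r$. Then $|E|\le\Lambda r^\nu$.

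The function $\Pi(\cdot,P)$ is determined by $O(r^{-d_2})$ local moments of $P$, each in $[-1,1]$. Rounding them to a fixed high power of $1/T$ costs at most $\epsilon/3$.

Next, sample $r^{-d_2}$ points from $P$. By Hoeffding's inequality and a union bound over $\mathbb X$, some sample average approximates $E(\cdot,P)$ within $C\Lambda r^{\mu}\sqrt{\log T}\le\epsilon/3$. The rounded moments and the sample together have at most $\exp(Cr^{-d_2}\log T)\le e^m$ possible values.

*Step 2: near-ties.* Let $Z_a=m_a+\xi_a$, with fixed numbers $m_a$ and independent standard Gaussians $\xi_a$. Let $N$ count the indices with $Z_a\ge\max Z-\delta$. For a set $A$ of $k$ indices, let $S_A$ be the set of vectors $\xi$ with $\|\xi\|_\infty\le\log T$ for which all indices of $A$ are counted.

The translates $S_A+2\delta\mathbf 1_A$ are pairwise disjoint, because after translation $A$ is the unique set of the $k$ largest coordinates of $Z$. Translation lowers the Gaussian density by a factor of at most $\exp(2k\delta(\log T+\delta))$. Summing over $A$ and using $\binom{2k}{k}\ge2^k$ gives

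$$\mathbb P\big(N\ge2k,\ \|\xi\|_\infty\le\log T\big)\le2^{-k}\exp\big(2k\delta(\log T+\delta)\big). \tag{3}$$

*Step 3: uniformity in $P$.* Divide the cubes of side $H$ in $\mathcal X$ into $2^{d_1}$ parity classes, and fix one class. Choose rescaled bumps $\phi_a$ with disjoint supports, each equal to 1 on a cube $a$ of this class. Let $\chi$ be a fixed bump equal to 1 on $\mathcal Y$. Lemma 1 applies to $H^\mu\phi_a(x)\chi(y)$ with $V=CH^{d_1}$. It gives, for all $P$ simultaneously,

$$f(x,P)=f'(x,P)+c_0H^\mu\sum_a\xi_a\phi_a(x).$$

The last term does not depend on $P$. So, $\{f'(\cdot,P)\}_P$ is a translate of $\{f(\cdot,P)\}_P$, and the existence of a net of size $e^m$ is an event determined by $f'$. Condition on such an $f'$, and fix a net for its family.

For each element $g$ of the net, apply (3) with

$$m_a=\frac{\max_{a\cap\mathbb X}g}{c_0H^\mu},\qquad \delta=\frac{3\epsilon}{c_0H^\mu}\le\frac{3}{c_0\Lambda},\qquad k=4m .$$

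The right side of (3) is at most $e^{-2m}$ for large $T$. If $g$ approximates $f'(\cdot,P)$, then $N$ counts every cube of the class that contains an $\epsilon$-optimal point for $P$.

Take a union bound over the net, the classes and $h$. With probability $1-O(T^{-2})$, every $P$ has at most $Cm$ such cubes of side $H$. Together they contain at most

$$Cm(H/h)^{d_1}\le C\Lambda^{1+3d_1/\mu}h^{-d_1+(d_1-d_2)\nu/\mu}\le\Lambda^{2+3d_1/\nu}h^{-D}$$

cubes of side $h$. ∎

### B.2 Regret against an Awake Expert

Fix a regular $f$ satisfying Lemma 2. Replace $\varepsilon_t$ by $\varepsilon_t\mathbf 1\{|\varepsilon_t|\le\Lambda\}$. This preserves its mean and changes the run with probability $O(T^{-2})$.

Put $g_t=f(\cdot,y_t)/(2\Lambda)$. Then $|z_t|\le1$, and $g_t$ is within $\Delta_i$ of a linear function of $v_e$ on each group of depth $i$. Let $\mathbb E_t$ condition on the past and on $y_t$. For small $\theta$ and large $T$, we have $\gamma\le1/2$, so $q_t\le2p_t$. All statements below concern iterations before an abort.

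Let $e=(x,i)\in G$ be awake. The design gives $L_t(e)\le QM/\gamma=1/(2\eta)$, and hence $|\eta\hat g_t(e)|\le1/2$. One coordinate of $v_e$ is the constant 1, so Cauchy–Schwarz gives $p_t(G)L_t(e)\ge1$. The estimator is unbiased for the linear part of $g_t$. Applying Cauchy–Schwarz to the remainder, we obtain

$$\mathbb E_t\hat g_t(e)^2\le L_t(e),\qquad |\mathbb E_t\hat g_t(e)-g_t(x)|\le2\Delta_i\sqrt{p_t(G)L_t(e)} .$$

Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, it follows that

$$\mathbb E_t\exp\big(\pm\eta(\hat g_t(e)-g_t(x))-\eta b_t(e)\big)\le1. \tag{4}$$

In each group, $\sum_{e\in G}q_t(e)L_t(e)\le2Q$. Therefore $\sum_{e\in G}q_t(e)\sqrt{p_t(G)L_t(e)}\le2\sqrt Q\,p_t(G)$. Writing $\bar\Delta$ for the $q_t$-average of $\Delta_i$, we get

$$\sum_eq_t(e)b_t(e)\le\gamma+4\sqrt Q(\bar\Delta+\gamma).$$

Consequently,

$$\sum_eq_t(e)\,\mathbb E_t[\tilde g_t(e)-z_t]\le\gamma+3\sum_eq_t(e)b_t(e)-12\sqrt Q\,\bar\Delta\le C\eta M .$$

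Also, $L_t(e)\ge1$ and $b_t(e)\le3\sqrt{L_t(e)}$. So, $\mathbb E_t(\tilde g_t(e)-z_t)^2\le CL_t(e)$, and $|\eta(\tilde g_t(e)-z_t)|\le1$ for large $T$. Expanding the exponential again gives

$$\mathbb E_t\big[Z_t\exp(-\eta z_t)\big]\le\exp(C\eta^2M)=\exp(C/T). \tag{5}$$

For an interval $I$, write $R_x(I)=\sum_{t\in I}(g_t(x)-z_t)$ and $B_e(I)=\sum_{t\in I}b_t(e)$. Apply Markov's inequality to the supermartingales defined by (4) and (5), omitting from (4) the iterations in which $e$ sleeps. There are polynomially many experts and intervals. So, with probability $1-O(T^{-2})$, whenever $e=(x,i)$ is awake throughout $I$,

$$\Big|\sum_I(\hat g_t(e)-g_t(x))\Big|\le B_e(I)+C\lambda\log T,\qquad \sum_I(\log Z_t-\eta z_t)\le C\log T. \tag{6}$$

The multiplicative update preserves total weight. Every weight therefore lies between 1 and a fixed power of $T$, which implies $\sum_I(\eta\tilde g_t(e)-\log Z_t)\le C\log T$. Together with (6), this yields

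$$R_x(I)+B_e(I)\le C\lambda\log T+12\sqrt Q\,\Delta_i|I|\le U\qquad\text{if } |I|\le\ell_i\text{ or } i=n. \tag{7}$$

The case $i=n$ uses $T\Delta_n\le T^\rho\le\lambda$.

### B.3 Regret on Every Interval

Suppose that $e=(x,i)$, with $i<n$, is awake throughout a window $J$ of length $\ell_i$. Let $S$ be the left side of (2) for this window. By (6) and (7),

$$3R_x(J)-3U\le R_x(J)-2B_e(J)-U\le S\le R_x(J)+U .$$

So, a failed test implies $R_x(J)<-(n+1)U$, and a passed test implies $R_x(J)\ge-(3n+7)U$.

We claim that, for every $x\in\mathbb X$ and every interval $I$,

$$R_x(I)\le(n+1)U. \tag{8}$$

First suppose that $I$ contains no failed window for $x$. By induction on $i$, expert $(x,i)$ is awake throughout $I$ after its first $\ell_0+\dots+\ell_{i-1}$ iterations. So, $I$ splits into at most $n+1$ intervals covered by (7).

Otherwise, take the failed window $J\subseteq I$ that ends first. The part of $I$ before $J$ contributes at most $(n+1)U$, by the first case. The window $J$ contributes less than $-(n+1)U$. Induction on $|I|$ handles the part after $J$. This proves (8).

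It remains to exclude an abort. Suppose that $(x,i+1)$ is awake in iteration $t$. Let $P$ be the empirical distribution of $\mathcal D$'s last $\ell_i$ actions. The passed test and (8), both applied to earlier iterations, give

$$\max_{\mathbb X}f(\cdot,P)-f(x,P)\le2\Lambda(4n+8)U/\ell_i\le\Lambda^2\Delta_i .$$

Apply Lemma 2 with $h=2^{-i}>T^{-1/(2\nu+D)}$. The number of groups with awake experts is at most

$$1+n2^{d_1}\Lambda^{2+3d_1/\nu}T^{2\rho-1}\le M.$$

So, the algorithm never aborts, and (8) holds for $I=[1,T]$. With probability $1-O(T^{-2})$,

$$R_T\le1+2\Lambda(n+1)U+\sum_t\varepsilon_t\le T^{\rho+O(\theta)} .$$

On the remaining event, use $R_T\le2T\|f\|_\infty$. By Cauchy–Schwarz, that event contributes $O(1)$ to the expectation. Taking $\theta$ small proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

Choose $\beta>1/(2\nu+D)$ with $1-\beta\nu>\max\{\rho-\zeta,1/2\}$. For $0<s<\min(d_1,d_2)$, put $D_s=d_1-(d_1-s)\nu/\mu$. By (1), we can fix $s$ with

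$$\beta(2\nu+D_s)>1. \tag{9}$$

Next choose, in this order, a small $\theta>0$, an integer $L\ge(2\mu+d_1+3)/\theta$, and a small $r_0>0$. None of these depends on $T$. The generic constants $c,C$ do not depend on $r_0$ or on the index $j$ below. Put

$$L'=L+d_1+1,\qquad r_j=r_0^{(1+\theta)^j}\ \ (j\ge-1),\qquad \epsilon_j=r_{j-1}^{\mu-\theta}\ \ (j\ge0).$$

Let $K\subset[1/3,2/3]^{d_1}$ be a product of self-similar Cantor sets, each of dimension $s/d_1$. Its closed $r$-neighborhood $K_r$ has volume of order $r^{d_1-s}$ for $r\le1$.

### C.1 Decomposition of the Payoff Function

Let $\Gamma$ be the Fourier transform of a smooth, real, even function supported in $[-1,1]$. Choose that function with integral 1 and with vanishing moments of orders $1,\dots,L-1$. Then $|\Gamma(t)-1|\le C|t|^L$.

Let $\Phi_r$ be the function on $\mathbb R^d$ with Fourier transform $\Gamma(r\langle\omega\rangle)$. The Klein–Gordon propagator, which has multiplier $\cos(t\langle\omega\rangle)$, is supported in the ball of radius $|t|$. Hence $\Phi_r$ is supported in the ball of radius $r$, as in Bauerschmidt (2013). For $r\le1$, Fourier inversion bounds its derivatives of order $k$ by $C_kr^{-d-k}$.

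The integral $\int_0^\infty r^{2\alpha-1}\Gamma(r\langle\omega\rangle)^2dr$ is proportional to $\langle\omega\rangle^{-2\alpha}$. So, for a white noise $\mathcal W$ and a constant $c_*>0$, we may write

$$f(x,y)=c_*\int r^{\alpha-1/2}\,\Phi_r(x-x',y-y')\,\mathcal W(dx',dy',dr).$$

Restricting this integral gives the following fields.

- $f_0$ uses $r>r_0$. It has smooth paths.
- $f_j$, for $j\ge1$, uses $r\in(r_j,r_{j-1}]$ and $x'\in K_{4r_{j-1}}$. It vanishes for $x\notin K_{5r_{j-1}}$ and is stationary in $y$.
- $f_j^\circ$ uses the same scales and the remaining $x'$. It vanishes for $x\in K_{3r_{j-1}}$.
- $f_{>J}$ uses $r\le r_J$.

Thus $f=f_0+\sum_{j=1}^J(f_j+f_j^\circ)+f_{>J}$, with independent summands. Write $F_j=f_0+\dots+f_j$.

In each field, a scale $r\le1$ contributes at most $Cr^{2\nu-1}dr$ to the covariance in absolute value, and nothing at distances above $2r$. We will use two consequences.

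First, let $F$ be one of these fields, using only scales at most $r\le r_0$. Let $p$ be independent of $F$, with $|p|\le2$. Then $\operatorname{Var}(F(x,p)\mid p)\le Cr^{2\mu}$. The increments of $F$ have variances at most those of $f$, so (G2) gives

$$\mathbb P\big(\|F(\cdot,p)\|_\infty>\tfrac12r^{\mu-\theta}\ \big|\ p\big)\le r. \tag{10}$$

Second, the derivatives of $f_j$ of order $k$ have standard deviation at most $C_kr_j^{-k}$. By (G2), with probability at least $1-Cr_j$,

$$\|f_j\|_{C^k(\mathcal X\times\mathcal Y)}\le r_j^{-k-1}\qquad(0\le k\le L'). \tag{11}$$

Finally, let $E_0$ be the event $\|f_0\|_{C^{L'}(\mathcal X\times\mathcal Y)}\le\epsilon_0$. By (G4), it has a probability $c_1>0$ that does not depend on $T$.

### C.2 What the Opponent Can Change at One Scale

Below, $W$ ranges over signed measures on $\mathcal X$ of total variation at most 1. Let $\sigma_j(W)$ be the standard deviation of $f_j(W,y)$. It is a seminorm in $W$ and does not depend on $y$.

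**Lemma 3.** *Let $j\ge1$. Condition on $f_0,\dots,f_{j-1}$, and suppose that $E_0$ holds and that (11) holds for the indices $1,\dots,j-1$. With probability at least $1-Cr_j$, (11) holds for $j$ and*
$$\|F_j(W,\cdot)\|_{L^1(\mathcal Y)}\ge\tfrac12\sigma_j(W)-2r_j^\mu\qquad\text{for all }W .$$

*Proof.* First fix $W$. We have $\|F_j(W,\cdot)\|_1=\sup_{|u|\le1}F_j(W,u)$. Shifting a centered Gaussian cannot decrease its absolute mean, so the conditional mean of this norm is at least $\sqrt{2/\pi}\,\sigma_j(W)$. The finite range of $f_j$ gives $\operatorname{Var}f_j(W,u)\le Cr_{j-1}^{d_2}\sigma_j(W)^2$ for $|u|\le1$. By (G1),

$$\mathbb P\big(\|F_j(W,\cdot)\|_1<\tfrac12\sigma_j(W)\big)\le\exp(-cr_{j-1}^{-d_2}). \tag{12}$$

We now reduce to finitely many $W$. For $f_0$, partition $\mathcal X$ into cubes of side of order $r_j^\theta$. For each $f_i$ with $1\le i\le j$, use cubes of side of order $r_ir_j^\theta$, and keep those meeting $K_{5r_{i-1}}$. The total number of cubes is at most

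$$Cr_j^{-\theta d_1}\Big(1+\sum_{i=1}^jr_{i-1}^{d_1-s}r_i^{-d_1}\Big)\le r_j^{-s-O(\theta)} .$$

Expand each field in $x$ to degree $L-1$ on its own cubes. Under $E_0$ and (11), the errors sum to at most $Cr_j^{\theta L-1}$, and the coefficients are bounded by $r_j^{-L}$.

Classify the measures $W$ by their local moments of degree below $L$ on these cubes, rounded to a fixed high power of $r_j$. This gives at most $\exp(r_j^{-s-O(\theta)})$ deterministic classes. Two measures in one class satisfy

$$\|F_j(W-W',\cdot)\|_\infty\le r_j^\mu,\qquad \sigma_j(W-W')\le r_j^\mu .$$

The second inequality uses the same expansion of $f_j$ in mean square.

Apply (12) to a fixed representative of each class. Since $s<d_2$, the union bound is at most $r_j$ when $\theta$ and $r_0$ are small. The last two inequalities extend the conclusion to all $W$. ∎

**Lemma 4.** *If $\phi$ is smooth and supported in $K_{2r_{j-1}}$, then for all $W$,*
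$$|W(\phi)|\le Cr_j^{-\nu-d_1/2}\|\phi\|_2\,\sigma_j(W)+Cr_j^L\|\phi\|_{C^{L'}} .$$

*Proof.* Define the Gaussian variable

$$V=\frac1{c_*r_j}\int r^{1/2-\alpha}\phi(x')\,\mathbf 1\{|y'|\le2r_j,\ r_j<r\le2r_j\}\,d\mathcal W .$$

Its variance is at most $Cr_j^{-2\nu-d_1}\|\phi\|_2^2$. Its integrand is supported in the region that defines $f_j$. Therefore $\tilde\phi(x)=\mathbb E[Vf_j(x,0)]$ is the average over $r\in(r_j,2r_j]$ of the functions with Fourier transforms $\Gamma(r\langle\omega_x\rangle)\hat\phi(\omega_x)$. It follows that

$$\|\tilde\phi-\phi\|_\infty\le Cr_j^L\int\langle\omega_x\rangle^L|\hat\phi(\omega_x)|\,d\omega_x\le Cr_j^L\|\phi\|_{C^{L'}} .$$

Cauchy–Schwarz gives $|W(\tilde\phi)|\le(\operatorname{Var}V)^{1/2}\sigma_j(W)$, which completes the proof. ∎

### C.3 Construction of the Plateau

**Lemma 5.** *For every $J\ge1$, there is a function $p_J$ on $\mathcal Y$, determined by $f_0,\dots,f_J$, with $\|p_J-1\|_\infty\le\tau/4$ and the following property. With probability at least $c_1/2$,*
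$$f(x,p_J)\ge\max_{\mathcal X}f(\cdot,p_J)-6\epsilon_J\qquad\text{for all }x\in K_{r_{J-1}} .$$

*Proof.* Choose smooth cutoffs $\chi_j$ with values in $[0,1]$, equal to 1 on $K_{r_{j-1}}$ and supported in $K_{2r_{j-1}}$. Their derivatives of order $k$ can be bounded by $C_kr_{j-1}^{-k}$. Put

$$p_0=1,\qquad g_j=F_j(\cdot,p_j),\qquad v_j=2\sum_{i=0}^{j-1}\epsilon_i,\qquad a_j=r_j^{(d_2-s)/4}.$$

Take $r_0$ small enough that $\sum_{j\ge1}a_j\le\tau/4$ and all $v_j\le1$. We construct $p_j=p_{j-1}+u_j$, with $\|u_j\|_\infty\le a_j$, so that

$$g_j=(1-\chi_j)g_{j-1}+\chi_jv_j+e_j,\qquad \|e_j\|_\infty\le\epsilon_j. \tag{13}$$

We require $E_0$. At step $j$, we also require the event of Lemma 3 and the bound $\|f_j(\cdot,p_{j-1})\|_\infty\le\epsilon_j/2$ from (10). If a requirement fails, we set the current and all later $u_j$ to zero.

*The inductive step.* We have $|g_{j-1}-v_{j-1}|\le\epsilon_{j-1}$ on $K_{2r_{j-1}}$. For $j=1$, this follows from $E_0$. For $j>1$, it follows from the previous instance of (13), because $2r_{j-1}\le r_{j-2}$. Together with $E_0$ and (11), this shows that $\phi_j=\chi_j(v_j-g_{j-1})$ satisfies

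$$\|\phi_j\|_2\le C\epsilon_{j-1}r_{j-1}^{(d_1-s)/2},\qquad \|\phi_j\|_{C^{L'}}\le Cr_{j-1}^{-L'-1}.$$

Hence, for every $W$,

$$|W(\phi_j)|\overset{(a)}\le r_j^{(d_2-s)/2-O(\theta)}\sigma_j(W)+Cr_{j-1}^{\theta L-d_1-2}\overset{(b)}\le\frac{a_j}2\sigma_j(W)+r_j^\mu\overset{(c)}\le a_j\|F_j(W,\cdot)\|_1+3r_j^\mu .$$

Here, (a) is Lemma 4, (b) follows from the choices of $\theta$, $L$ and $r_0$, and (c) is Lemma 3.

By Hahn–Banach duality, the distance in $C(\mathcal X)$ from $\phi_j$ to the convex set $\{F_j(\cdot,u):\|u\|_\infty\le a_j\}$ equals

$$\sup_W\big[W(\phi_j)-a_j\|F_j(W,\cdot)\|_1\big]\le3r_j^\mu .$$

So, some admissible $u_j$ satisfies $\|F_j(\cdot,u_j)-\phi_j\|_\infty\le4r_j^\mu\le\epsilon_j/2$. For measurability, take the first such $u_j$ in a fixed countable $L^1$-dense subset of the admissible functions. Since

$$g_j=g_{j-1}+f_j(\cdot,p_{j-1})+F_j(\cdot,u_j),$$

we obtain (13).

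*The remaining fields.* The fields $f_j^\circ$ and $f_{>J}$ are independent of $f_0,\dots,f_J$. Using (10), we also require $\|f_j^\circ(\cdot,p_J)\|_\infty\le\epsilon_j$ for $j\le J$, and $\|f_{>J}(\cdot,p_J)\|_\infty\le\epsilon_J$. Conditional on $E_0$, the total failure probability of all requirements is at most $C\sum_{j\ge0}r_j\le1/2$.

Put $\bar g_j=g_j+\sum_{i=1}^jf_i^\circ(\cdot,p_J)$. Since $\chi_jf_i^\circ=0$ for $i\le j$, (13) becomes

$$\bar g_j=(1-\chi_j)\bar g_{j-1}+\chi_jv_j+\bar e_j,\qquad\|\bar e_j\|_\infty\le2\epsilon_j .$$

Starting from $\bar g_0\le v_1$, induction gives $\bar g_j\le v_j+2\epsilon_j=v_{j+1}$ on all of $\mathcal X$. On $K_{r_{J-1}}$, we have $\bar g_J\ge v_J-2\epsilon_J$. Adding $f_{>J}(\cdot,p_J)$ proves the lemma. ∎

### C.4 Hiding a Peak in the Plateau

Let $h=1/\lceil T^\beta\rceil$, and let $J$ be the first index with $\epsilon_J\le h^{\nu+\theta}$. Minimality gives $r_J\ge h^{\nu/\mu+O(\theta)}$, so $h/r_J\to0$ for small $\theta$.

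Partition $\mathcal X$ and $\mathcal Y$ into cubes of side $h$. Let $a=1,\dots,m$ index the cubes of $\mathcal X$ whose centers $x^{(a)}$ lie in $K_{r_{J-1}}$. They cover $K_{r_{J-1}/2}$, so

$$m\ge cr_{J-1}^{d_1-s}h^{-d_1}\ge h^{-D_s+O(\theta)} .$$

By (9), for small $\theta$,

$$m\to\infty\qquad\text{and}\qquad Th^{2\nu}\log^2T/m\to0. \tag{14}$$

Let $b$ index all $h^{-d_2}$ cubes of $\mathcal Y$. Let $\phi_a$ be a rescaled copy of a fixed bump, supported inside cube $a$, with $0\le\phi_a\le1$ and $\phi_a(x^{(a)})=1$.

Fix an integer $k\ge\mu/2$. Let $\psi\ne0$ be the $k$th iterated Laplacian of a bump supported inside the unit cube, scaled so that $|\psi|\le1$. Let $\psi_b$ be its copy on cube $b$.

The spectral density of $f_{>J}$ is at least

$$c\int_0^hr^{2\alpha-1}\Gamma(r\langle\omega\rangle)^2dr\ge c'(h^{-2}+|\omega|^2)^{-\alpha}.$$

By Lemma 1, we can therefore write

$$f_{>J}=f'+c_0h^\nu\sum_{a,b}\xi_{ab}\,\phi_a(x)\psi_b(y),$$

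with $f'$ and $\xi$ independent of each other and of the other fields. Draw uniform signs $\varsigma_b$, independently of each other and of everything else. Define

$$u=\frac\tau4\sum_b\varsigma_b\psi_b,\qquad p=\frac{p_J+u}{\int(p_J+u)},$$

$$f^{(a)}(x,y)=f(x,y)+c_0h^\nu\phi_a(x)\sum_b(\varsigma_b|\xi_{ab}|-\xi_{ab})\psi_b(y).$$

Since $\int u=0$, we have $\|p-1\|_\infty\le(3\tau/4)/(1-\tau/4)\le\tau$.

Passing from $f$ to $f^{(a)}$ replaces row $a$ of $\xi$ by $(\varsigma_b|\xi_{ab}|)_b$. This is again a standard Gaussian vector, independent of the other rows and fields. Hence each $f^{(a)}$ has exactly the Matérn law, while $p$ does not depend on $a$.

Draw $a$ uniformly and independently, and let $f^{(a)}$ be the payoff function of the game. The opponent samples $p$ from its conditional law given this payoff function. This reproduces the joint law of $(f^{(a)},p)$ and proves part (a) of the theorem.

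We next show that the maximum of $f^{(a)}(\cdot,p)$ lies in cube $a$, with a margin of order $h^\nu$. Two estimates are needed.

*The effect of $u$ on the reference function $f$.* By construction, $|\hat u(\omega_y)|=(h|\omega_y|)^{2k}|\hat w(\omega_y)|$ for a function $w$ with $\|w\|_2\le C$. Since $u$ is independent of $f$,

$$\operatorname{Var}(f(x,u)\mid u)=C\int|\hat u|^2\langle\omega_y\rangle^{-2\mu}\le Ch^{2\mu}\int(h|\omega_y|)^{4k-2\mu}|\hat w|^2\le Ch^{2\mu}\big(\|w\|_2^2+\|u\|_2^2\big).$$

By (G2), $\|f(\cdot,u)\|_\infty\le h^{\mu-\theta}=o(h^\nu)$ with probability tending to 1.

*The height of the peak.* We have $f^{(a)}(x,p_J+u)-f(x,p_J+u)=c_0h^\nu\phi_a(x)\,\Xi_a$, where

$$\Xi_a=\sum_b(\varsigma_b|\xi_{ab}|-\xi_{ab})\Big(\int\psi_bp_J+\frac\tau4\varsigma_bh^{d_2}\|\psi\|_2^2\Big).$$

Given $p_J$, the summands are independent and sub-Gaussian with scale $Ch^{d_2}$. Their means add up to the positive constant $2c_2=\frac\tau4\sqrt{2/\pi}\,\|\psi\|_2^2$. So, all $\Xi_a$ are at least $c_2$, except with probability at most $m\exp(-ch^{-d_2})\to0$.

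Combine these estimates with Lemma 5 and $\epsilon_J=o(h^\nu)$. For large $T$, there is an event $E$ of probability at least $c_1/3$, determined by the fields and signs, on which the following hold for every $a$:

$$f^{(a)}(x^{(a)},p)-f^{(a)}(x,p)\ge ch^\nu\quad\text{for all }x\text{ outside cube }a, \tag{15}$$

$$\|f^{(a)}-f\|_\infty\le Ch^\nu\log T,\qquad \|f^{(a)}\|_\infty\le C\log T. \tag{16}$$

For (16), we have included in $E$ the events $\|\xi\|_\infty\le\log T$ and $\|f\|_\infty\le\log T$, whose probabilities tend to 1.

### C.5 The Peak Cannot Be Found

Condition on a realization of the fields and signs in $E$. The index $a$ remains uniform. Fix any level-1 strategy. Let $\mathbb P_a$ and $\mathbb P_0$ be the laws of play with payoff functions $f^{(a)}$ and $f$, respectively. In both cases, $p$ is announced and the $y_t$ are drawn independently from $p$.

Let $N_a$ count the iterations with $x_t$ in cube $a$. The two payoff functions agree outside that cube. The chain rule for relative entropy and (16) give

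$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le Ch^{2\nu}\log^2T\ \mathbb E_0[N_a].$$

Since $\sum_aN_a\le T$, at most one index has $N_a>T/2$. By Pinsker's inequality, Jensen's inequality and (14),

$$\frac1m\sum_a\mathbb P_a(N_a>T/2)\le\frac1m+\sqrt{\frac{CTh^{2\nu}\log^2T}{m}}\longrightarrow0 .$$

Define the nonnegative quantity

$$\bar R_T=\sum_t\Big[\max_xf^{(a)}(x,p)-f^{(a)}(x_t,p)\Big].$$

By (15), conditional on $E$, we have $\bar R_T\ge cTh^\nu/2$ with probability tending to 1, uniformly over strategies.

Using a maximizer of $f^{(a)}(\cdot,p)$ as the comparator gives $R_T\ge\bar R_T+S_T$. Here $S_T$ is a centered martingale with increments bounded by $4\|f^{(a)}\|_\infty$, because $y_t$ is drawn independently of $x_t$ given the past, the payoff function and $p$. Therefore,

$$\mathbb E[R_T]\ge\mathbb E[\bar R_T]\ge c\,c_1Th^\nu .$$

On $E$, Azuma's inequality and (16) give $S_T\ge-\sqrt T\log^2T$ with probability tending to 1. Finally, $Th^\nu$ has order $T^{1-\beta\nu}$, and $1-\beta\nu>\max\{\rho-\zeta,1/2\}$. So, for all sufficiently large $T$,

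$$\mathbb E[R_T]\ge T^{\rho-\zeta}\qquad\text{and}\qquad \mathbb P(R_T\ge T^{\rho-\zeta})\ge c_1/4 .$$

This proves part (b). ∎
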